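# Winning Chances in *Magic: The Gathering* are Uncomputable with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published undecidability proofs for *Magic: The Gathering* let something on the table grow without limit. We show that this is unnecessary once chance and hidden cards are allowed. We study *bounded* positions, from which only finitely many game states can be reached, played without time or repetition limits. The optimal winning probabilities of bounded positions are exactly the left-c.e. reals in $[0,1]$. In particular, some are uncomputable, and no algorithm distinguishes probability $1$ from probability $0.01$. Deciding whether a player can guarantee a winning probability of at least $1/2$ is $\Sigma^1_1$-complete, and there is a bounded position with an optimal strategy but no hyperarithmetic one. Our positions can all be built with one 60-card Legacy deck if the opponent does not interfere with the set-up. One player then has no decisions, the other has only binary decisions, and the only secret that matters is the location of one card among thirty.

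## I. Introduction

*Magic: The Gathering* is a two-player card game with chance and hidden information. Churchill, Biderman and Herrick [4] proved it undecidable by building a Turing machine whose tape is a growing collection of creature tokens. As they point out, this puts *Magic* outside the theory of Hearn and Demaine [8], in which a game has bounded state, and they take it as a reason to reconsider that assumption.

We ask how much of the difficulty survives if the assumption is kept. Call a position *bounded* if only finitely many game states can be reached from it and each offers finitely many moves. The players are Alice and Bob. The *value* of a position is the supremum of the winning probabilities that Alice can guarantee. Play has no time or repetition limit, and an endless game is not a win.

A real number is *left-c.e.* if it is the limit of a computable nondecreasing sequence of rationals. Chaitin's $\Omega$ is an uncomputable example.

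**Theorem 1.** *The values of bounded positions of* Magic *are exactly the left-c.e. reals in $[0,1]$. Given an algorithm listing a nondecreasing sequence of rationals in $[0,1]$ with limit $\alpha$, and a rational $\varepsilon$ with $0<\varepsilon\le\alpha$, one can compute a bounded position of value $\alpha$.*

Consider the sequence that equals $\varepsilon$ until a given Turing machine halts and equals $1$ afterwards. Theorem 1 then gives the following.

**Corollary 2.** *Fix a rational $0<\varepsilon<1$. It is undecidable whether a bounded position has value $1$ or value $\varepsilon$, even under the promise that one of these holds.*

Attaining a given probability is a much harder question. Here a bounded position is presented by its finite table of states and transitions.

**Theorem 3.** *Deciding whether Alice has a strategy that guarantees a winning probability of at least $1/2$ from a bounded position is $\Sigma^1_1$-complete. There is a bounded position of value $1/2$ in which she has an optimal strategy but no hyperarithmetic optimal strategy.*

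### A. Previous Work

After [4], Biderman [2] showed that deciding whether a winning strategy exists in *Magic* is at least as hard as $\emptyset^{(\omega)}$. Yin and Churchill [19] embedded a programming language with player input in the game. Nicolosi, Pisciotta and Bresolin [12] showed that deciding whether a given computable strategy wins in *Yu-Gi-Oh!* is $\Pi^1_1$-complete, and suggested that their method would adapt to *Magic*. All of these use unbounded numbers of tokens, counters or similar resources.

Finite probabilistic systems with hidden state are known to have undecidable properties. Nasu and Honda [11] proved this for the emptiness problem of probabilistic automata. Condon and Lipton [6] obtained a gap version, which Madani, Hanks and Condon [9] applied to planning. Rote [15] gives the history and the best bounds we know on the number of states; he notes that the Condon–Lipton proof leaves that number uncontrolled. Chadha, Sistla and Viswanathan [3] proved that universality of finite probabilistic monitors with a strict cut-point is $\Pi^1_1$-complete. That is the closest abstract analogue of Theorem 3.

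We borrow several ideas: squared errors and amplification by repetition from this literature (see [15]), restarting from [18], Turakainen's removal of negative matrix entries [16], and Conway's arithmetic coding of counter machines [7]. From [4] we take the use of toughness to order tokens, the permanently tapped land and the mana engine. Self-resetting timers like ours appear in the Waterfall Model [1].

### B. Our Contribution

To our knowledge, this is the first undecidability result for *Magic* with finitely many reachable states. Both theorems are tight for that class of positions. The problem in Theorem 3 is strictly harder than $\emptyset^{(\omega)}$, the best published lower bound we know for a *Magic* problem even with unbounded memory. It concerns winning probabilities, whereas [2] concerns forced wins.

The automata results do not transfer directly. An automaton may apply any stochastic matrix to its hidden state, while our cards only move, shuffle and reveal parts of a small library. We show that these operations suffice to multiply by arbitrary rational matrices, up to a positive scalar, under a controller that neither player can disturb. We then give reductions whose dimensions are small enough to fit in thirty cards.

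### C. Overview

Section II proves the upper bounds and turns counter machines into matrices. Section III outlines the construction, and Section IV gives it in full and proves both lower bounds. Section V discusses consequences and shows how to build the board.

## II. Preliminaries

We follow the Comprehensive Rules [17], except that no provision for breaking loops or stopping slow play is enforced. Some such convention is needed, since a limit on repetitions would give every bounded position a finite game tree. We ignore concessions.

A game state includes the hidden zones. It omits data with no effect on later play, such as the turn number and the identities of indistinguishable objects. Both players know the starting position, remember what they observe, and may randomise.

The *table* of a bounded position lists its reachable states, the legal moves, the rational probabilities of chance outcomes, and what each player observes. For the positions we construct, the table is computable from the board, so the lower bounds hold for either presentation.

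### A. Upper Bounds

**Proposition 4.** *Every bounded position has a left-c.e. value, and the decision problem of Theorem 3 is in $\Sigma^1_1$.*

*Proof.* Fix a strategy $\pi$ for Alice. Against it we need only consider Bob's pure strategies $\tau$, which form a compact space. Let $W_n(\pi,\tau)$ be the probability that Alice wins within $n$ moves. It is continuous in $\tau$ and nondecreasing in $n$. The probability that $\pi$ guarantees is

$$g(\pi)=\inf_\tau\sup_n W_n(\pi,\tau)=\sup_n\min_\tau W_n(\pi,\tau).$$

In the second equality, $\ge$ is immediate. For $\le$, take $r<g(\pi)$. The open sets $\{\tau:W_n(\pi,\tau)>r\}$ increase with $n$ and cover the space, so one of them is the whole space.

For each $n$, the minimum is over finitely many polynomials with rational coefficients in finitely many of $\pi$'s probabilities, and these polynomials are computable from the table. By continuity, the value is the supremum of these minima over all $n$ and all rational choices of those probabilities. It is therefore left-c.e. Also, $g(\pi)\ge 1/2$ is an arithmetical condition on $\pi$, so the existence of such a $\pi$ is $\Sigma^1_1$. ∎

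### B. Counter Machines as Matrices

We use nondeterministic two-counter machines that start with empty counters. An instruction tests the counters for zero, changes at most one of them by one, and changes the control state. Minsky's step-by-step simulation [10] lets such a machine carry out any algorithm, including its nondeterministic choices, and execute designated instructions at designated points. We assume that there is a single halting configuration.

Number the control states $1,\dots,Q-1$ and put $K=6Q$. Code state $q$ with counters $c_1,c_2$ by

$$n=Q\,2^{c_1}3^{c_2}+q.$$

If $2^{c_1}3^{c_2}=6v+s$ with $0\le s\le5$, then $n=Kv+Qs+q$, and $s$ determines which counters are zero. An instruction from $q$ to $q'$ multiplies $2^{c_1}3^{c_2}$ by some $\theta\in\{1,2,3,\frac12,\frac13\}$. For each $s$ at which it is enabled, introduce the *rule*

$$Kv+r\ \longmapsto\ gv+h,\qquad (r,g,h)=(Qs+q,\ K\theta,\ Q\theta s+q').$$

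These coefficients are integers. Add a start rule $(0,0,n_0)$, where $n_0$ codes the initial configuration. It applies to the number $0$ and to no code.

Let $\Sigma$ consist of the rules and one more letter, $+$. A word over $\Sigma$ acts on a triple $(u,v,E)$, initially $(0,0,0)$, as follows:

$$
\begin{aligned}
+&:\ (u,v,E)\mapsto(u-K,\ v+1,\ E),\\
(r,g,h)&:\ (u,v,E)\mapsto(gv+h,\ 0,\ E+(u-r)^2).
\end{aligned}
$$

The quantity $u+Kv$ is always the output of the last rule, or $0$ before the first rule. The letters $+$ guess its quotient by $K$, and the next rule adds nothing to $E$ exactly when it applies with that quotient. So $E$ never decreases, and it stays zero exactly as long as the word spells a run of the machine. Every finite or infinite run can be spelled in this way.

For a word $w$, put

$$z(w)=(1,\ u,\ v,\ v^2,\ E+u^2).$$

**Lemma 5.** *There are integer $5\times5$ matrices $N_\sigma$ with $z(w\sigma)=N_\sigma z(w)$. For each rule $\sigma$, the value of $E$ after $w\sigma$ is a linear function of $z(w)$. There is also a linear function $H(w)$ of $z(w)$, with values in $\mathbb N$, that vanishes exactly when $w$ spells a halting run with no trailing $+$.*

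*Proof.* Write $F=E+u^2$. The letter $+$ sends $F$ to $F-2Ku+K^2$ and $v^2$ to $v^2+2v+1$. A rule sends $E$ to $F-2ru+r^2$, and sends $F$ to that quantity plus $(gv+h)^2$. These expressions and the updates of the other coordinates are linear in $z(w)$. Finally, if $n_*$ codes the halting configuration, take

$$H=E+(u-n_*)^2+v^2=F-2n_*u+n_*^2+v^2.\qquad∎$$

## III. An Overview of the Construction

### A. The Memory

Bob's library consists of twenty-nine copies of **Wastes** and one **Tarfire**. Alice knows where Tarfire starts, but she cannot see the results of later shuffles. The memory of our machine is the probability distribution of its location. There are only thirty locations, but the probabilities can carry arbitrarily many digits.

### B. The Controller

A program is a cyclic list of $L$ instructions, each represented by one or two creature tokens. The tokens of the $j$th instruction have toughness $j$. In every round all of them shrink by one. Those that reach zero die and return with toughness $L$, and on returning they trigger an ability that acts on Bob's library or hand. The tokens thus execute the program cyclically, and their number never grows.

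### C. The Arithmetic

Shuffling four cards replaces four probabilities by their mean. We build matrix multiplication from this operation. The program computes a product for each letter of an alphabet in turn, and Alice chooses whether to keep it. She thereby spells a word.

From time to time a card is revealed, and the game ends if it is Tarfire. We choose the matrices so that spelling an incorrect computation cannot help her.

## IV. The Full Construction

### A. The Board

Table I lists the permanents other than the instruction tokens, with the relevant parts of their text. Here $L\ge3$. Both hands are empty, Bob has 2 life, and Alice's turn is about to begin.

**Table I. The fixed part of the board**

| Card | Controller | Relevant effect |
|---|---|---|
| **Ratadrabik of Urborg**, made blue | one each | Whenever another legendary creature you control dies, create a token copy of it, except that it is not legendary and is a 2/2 black Zombie in addition to its other colours and types. |
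| **Leyline of Singularity** | Bob | All nonland permanents are legendary. |
| **Mirror Box** | $L-2$ each | The legend rule does not apply to your permanents. Your legendary creatures get +1/+1. |
| **Midnight Banshee**, made blue, text edited | Alice | At the beginning of your upkeep, put a −1/−1 counter on each *nonblue* creature. |
| **Notion Thief** | Bob | If an opponent would draw a card other than the first in their draw step, you draw instead. |
| **Near-Death Experience** | Bob | At the beginning of your upkeep, if you have exactly 1 life, you win. |
| **Dragon Appeasement** | one each | Skip your draw step. |
| **Moat** | Bob | Creatures without flying cannot attack. |
| **Ivory Mask** | Alice | You have shroud, so you cannot be targeted. |
| **Ward of Bones** | Alice | An opponent who controls more lands than you cannot play lands. |
| **Tropical Island**, tapped | Bob | A Forest and an Island; the only land in play. |
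| **Choke** | Bob | Islands do not untap during their controllers' untap steps. |

Bob also has a few set-up cards on the battlefield and in his graveyard (Section V-B). They do nothing without mana, and his one mana artifact is tapped and does not untap by itself.

Neither player can therefore produce mana, play a land, cast a spell or activate an ability. No creature has flying, so none can attack. No creature is ever sacrificed, so the other ability of Dragon Appeasement never triggers. Alice's library is never used.

### B. Executing an Instruction

The instruction tokens are copies of six creatures, as modified by Ratadrabik. Their abilities on entering the battlefield are as follows.

- **Elvish Visionary:** draw a card.
- **Chittering Rats:** target opponent puts a card from their hand on top of their library.
- **Nessian Game Warden:** look at the top $X$ cards of your library, where $X$ is the number of Forests you control. You may reveal a creature card among them and put it into your hand. Put the rest on the bottom in any order.
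- **Militia Bugler:** look at the top four cards of your library. You may reveal a creature card with power at most 2 among them and put it into your hand. Put the rest on the bottom in a random order.
- **Goblin Ringleader:** reveal the top four cards of your library. Put all Goblin cards among them into your hand and the rest on the bottom in any order.
- **Singe-Mind Ogre:** target player reveals a card at random from their hand, then loses life equal to its mana value.

Tarfire is a Goblin card of mana value 1, but it is not a creature card. Wastes is a basic land of mana value 0.

**Table II. The instructions.** The library and hand are Bob's.

| | Tokens and controllers | Effect |
|---|---|---|
| $\mathsf D$ | Visionary (Bob) | Draw the top card. |
| $\mathsf U$ | Rats (Alice) | Put the card in hand, if any, on top. |
| $\mathsf R$ | Warden (Bob) | Move the top card to the bottom. |
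| $\mathsf S$ | Bugler (Bob) | Move the top four cards to the bottom in random order. |
| $\mathsf G$ | Ringleader (Bob) | Reveal the top four cards. Tarfire goes to hand if among them; the rest go to the bottom. |
| $\mathsf C$ | Visionary and Rats (Alice) | Alice chooses whether Bob draws the top card. |
| $\mathsf A$ | Ogre (Alice) and Ogre (Bob) | Reveal the card in hand. Alice wins if it is Tarfire. |
| $\mathsf B$ | Ogre (Bob) | Reveal the card in hand. Bob wins if it is Tarfire. |

A *program* is a cyclic word of length $L$ made of the blocks $\mathsf R$, $\mathsf S$, $\mathsf{GU}$, $\mathsf{DRU}$, $\mathsf{CR}^k\mathsf U$, $\mathsf{DAU}$ and $\mathsf{DBU}$. Each block starts and ends with Bob's hand empty, and he never holds two cards. We place $L-j$ counters of type −1/−1 on each token of the $j$th instruction. A *round* is a turn of Alice followed by a turn of Bob.

**Lemma 6.** *From this position the game executes the program cyclically, one instruction per round, as in Table II. Bob has no decision that affects the game state, and Alice decides only at $\mathsf C$. Cards are shown to Alice only at $\mathsf G$, $\mathsf A$ and $\mathsf B$. The position is bounded.*

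*Proof.* Leyline makes every instruction token legendary, including the copies that Ratadrabik creates without that supertype. With the Mirror Boxes, a token without counters is $L/L$. Thus the tokens of the $j$th instruction have toughness $j$.

No instruction token is blue, and every other creature is. In Alice's upkeep the Banshee therefore lowers each instruction token's toughness by one, killing exactly the tokens of the first instruction. Each is copied once, by its controller's Ratadrabik. The copy has the same copiable characteristics and no counters, so it has toughness $L$. The list has advanced by one place.

We now check the entering abilities. Those of $\mathsf D$ and $\mathsf U$ are immediate. Bob controls one Forest and has no creature card in his library, so the Warden and the Bugler give him no choice and reveal nothing. The cards that the Ringleader lets him order are all Wastes, so their order does not affect the state.

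At $\mathsf C$, Alice orders two Ratadrabik triggers. The first token to return has its entering ability resolved before the second returns. Notion Thief turns her Visionary's draw into a draw for Bob. If the Visionary returns first, Bob draws and the Rats put the card back. If the Rats return first, they find his hand empty, and he then draws and keeps the card.

Ivory Mask forces each Ogre to target Bob. Revealing Wastes has no effect. If he holds Tarfire, the two Ogres of $\mathsf A$ take him to 0 life in the same upkeep. Their Ratadrabik triggers have different controllers, so the rules fix their order. The single Ogre of $\mathsf B$ takes him to 1 life, and he wins in his own upkeep, before the next instruction.

Nothing else happens. The numbers of permanents, counters and stack objects are bounded in terms of $L$, no life total increases, and Bob's library and hand together contain the same thirty cards. Hence only finitely many states occur. ∎

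### C. Moving and Shuffling Cards

Number the *places* in the library from 1 at the top to 30 at the bottom. Since the other cards are identical, a routine is described by what it does to Tarfire.

**Lemma 7.** *Each of the following routines is performed by a sequence of blocks that can be computed from its parameters.*

1. *Any fixed permutation of the places.*
2. $\mathrm{Mix}(I)$, *for $|I|=4$: if Tarfire is in $I$, move it to a uniformly random place of $I$.*
3. $\mathrm{Option}(\gamma)$, *for a cycle $\gamma$ on some of the places: Alice chooses whether to apply $\gamma$.*
4. $\mathrm{Sweep}(I,j)$, *for $|I|=4$ and $j\notin I$: reveal the cards in $I$. If Tarfire is among them, move it to $j$; otherwise leave it where it is.*
5. $\mathrm{Test}_A(i)$ *and* $\mathrm{Test}_B(i)$*: reveal the card at $i$. If it is Tarfire, Alice or Bob respectively wins.*

*The first three show Alice no cards.*

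*Proof.* The block $\mathsf R$ is a 30-cycle, and $\mathsf{DRU}\,\mathsf R^{29}$ exchanges the top two cards. These generate every permutation. By conjugation, it suffices to perform each remaining routine on one choice of places.

The word $\mathsf{SR}^{26}$ mixes places $1,\dots,4$.

For $1\le k\le29$, the word $\mathsf{CR}^k\mathsf{UR}^{30-k}$ is the identity if Bob does not draw. If he draws, it turns $(c_1,\dots,c_{30})$ into $(c_2,\dots,c_{k+1},c_1,c_{k+2},\dots,c_{30})$, which is a $(k+1)$-cycle.

The word $\mathsf{GUR}^{26}$ performs $\mathrm{Sweep}(\{1,2,3,4\},5)$. If Tarfire is revealed, $\mathsf U$ puts it at place 1 and the rotation takes it to place 5. Otherwise the rotation undoes $\mathsf G$.

Finally, $\mathsf{DAU}$ and $\mathsf{DBU}$ test place 1. ∎

### D. Multiplying by a Matrix

We will implement real-valued *registers* in two different ways. In both there are two banks, $X_1,\dots,X_d$ and $Y_1,\dots,Y_e$, and three scratch registers. The available operations are to replace four registers by their mean, to clear all of the scratch, and to clear all of $Y$. Clearing sets the contents to zero.

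**Lemma 8.** *For each nonnegative rational $e\times d$ matrix $M$ one can compute a sequence $\mathrm{Compute}(M)$ of these operations with the following property. There are constants $c,c'>0$ such that, if $X$ initially holds $x$, then afterwards $X$ holds $cx$ and $Y$ holds $c'Mx$, whatever $Y$ and the scratch held before. If a register can also be negated, $M$ may have negative entries.*

*Proof.* To *quarter* a bank register, clear the scratch and average that register with it. This divides the register by four and leaves a copy of the result in each scratch register.

Suppose $X_j$ holds $\xi$ and $Y_i$ holds $\eta$. Quarter $Y_i$, quarter $X_j$, and then average $Y_i$ with the scratch without clearing it. Now $Y_i$ holds $(\eta+3\xi)/16$. Quarter $X_j$ once more and every other bank register, apart from $Y_i$, twice. The net effect is to add $3X_j$ to $Y_i$ and divide both banks by 16.

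Scale $M$ to an integer matrix. Clear $Y$, and perform this addition $|M_{ij}|$ times for every $i,j$. If $M_{ij}<0$, negate $X_j$ before and after. Finish with a *final pass* that quarters each bank register once, $Y_e$ last. This pass changes only the constants, but Section IV-F needs it. ∎

### E. Prescribing the Value

We now prove Theorem 1. Proposition 4 gives one inclusion, and the program $\mathsf{RRR}$ has value zero. So let $\alpha_s\nearrow\alpha$ and $0<\varepsilon\le\alpha$ be given, and put $\rho=\alpha/(1-\alpha)$, allowing $\rho=\infty$. We will make the supremum of Alice's odds equal to $\rho$.

**A weighted machine.** Take a counter machine that guesses $i,j,s\in\mathbb N$ and checks that the number $\kappa=2^i3^{-j}$ satisfies $\kappa/(1+\kappa)<\alpha_s$. If so, it executes one designated instruction $i$ times and another $j$ times, and halts. Otherwise it does not halt.

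Give the rules of these two instructions weights $2$ and $1/3$, and all other letters weight 1. Let $\lambda(w)$ be the product of the weights in $w$. With $H$ as in Lemma 5, put

$$\Delta(w)=1+2^{|w|}H(w)/\varepsilon.$$

If $H(w)>0$, then $\lambda(w)/\Delta(w)\le\varepsilon\le\rho$. If $H(w)=0$, the quotient is $\lambda(w)$, and the values arising in this way are exactly the numbers $2^i3^{-j}<\rho$. The numbers $2^i3^{-j}$ are dense in $(0,\infty)$, so

$$\sup_w\frac{\lambda(w)}{\Delta(w)}=\rho. \tag{1}$$

Put $x_w=(1,2^{|w|}z(w))\in\mathbb Q^6$. Then $x_{w\sigma}=P_\sigma x_w$ for rational matrices $P_\sigma$, and $\Delta(w)=f(x_w)$ for a rational linear functional $f$.

**Nonnegative matrices.** Define a linear bijection of $\mathbb R^7$ by

$$\Phi(x,t)=(t+x_1,\ \dots,\ t+x_6,\ t-x_1-\dots-x_6).$$

The mean of its seven coordinates is $t$. Hence, for any fixed linear functional $\ell$ and all large $\beta$, the expression $\ell(x)+\beta t$ is a nonnegative combination of those coordinates. Writing $\emptyset$ for the empty word, we can therefore compute a positive integer $\beta$ such that:

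- each map $\Phi(x,t)\mapsto\Phi(P_\sigma x,\beta t)$ has a nonnegative matrix;
- the functional $\Phi(x,t)\mapsto f(x)+\beta t$ has nonnegative coefficients;
- $\Phi(x_\emptyset,\beta)\ge0$.

Let $\mathbf e_1,\dots,\mathbf e_{12}$ be the standard basis of $\mathbb R^{12}$, and put

$$V(a,b,w)=\bigl(0,\ a\beta^{|w|+1},\ b\lambda(w),\ b\,\Phi(x_w,\beta^{|w|+1}),\ 0,\ 0\bigr).$$

For $y\in\mathbb R^{12}$, write $(y_4,\dots,y_{10})=\Phi(x,t)$. Define matrices for the letters $\sigma\in\Sigma$ and for two new letters, $\#$ and $\diamond$:

$$
\begin{aligned}
M_\sigma y&=\bigl(0,\ \beta y_2,\ \lambda(\sigma)y_3,\ \Phi(P_\sigma x,\beta t),\ 0,\ 0\bigr),\\
M_\# y&=V\bigl(\beta y_2+y_3,\ y_1+f(x)+\beta t,\ \emptyset\bigr),\\
M_\diamond y&=y_2\,\mathbf e_{11}+t\,\mathbf e_{12}.
\end{aligned}
$$

All are nonnegative and rational. We have $M_\#\mathbf e_1=V(0,1,\emptyset)$, and the other matrices send $\mathbf e_1$ to zero. With $Z=\beta^{|w|+2}$, substitution gives

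$$
\begin{aligned}
M_\sigma V(a,b,w)&=V(a,b,w\sigma),\\
M_\# V(a,b,w)&=V\bigl(Za+b\lambda(w),\ b(Z+\Delta(w)),\ \emptyset\bigr),\\
M_\diamond V(a,b,w)&=\beta^{|w|+1}(a\,\mathbf e_{11}+b\,\mathbf e_{12}).
\end{aligned}\tag{2}
$$

The key point is that $\#$ replaces $a/b$ by a weighted average of $a/b$ and $\lambda(w)/\Delta(w)$, with weights $Z$ and $\Delta(w)$. By (1), every vector $V(a,b,w)$ reached from $\mathbf e_1$ has $b>0$ and $a/b\le\rho$.

**The program.** Use one place per register, with $d=e=12$. Together with the scratch, one spare place and a *parking place* $p$, this takes 29 places. We average by mixing. We clear the scratch by sweeping it and the spare place to $p$, and clear $Y$ by three sweeps to $p$.

Let $\gamma$ be the cycle $Y_1\to X_1\to Y_2\to\dots\to Y_{12}\to X_{12}\to Y_1$. For each letter $\sigma\in\Sigma\cup\{\#,\diamond\}$ in turn, the program performs

$$\mathrm{Compute}(M_\sigma);\quad\mathrm{Option}(\gamma);\quad\mathrm{Test}_A(X_{11});\quad\mathrm{Test}_B(X_{12}).$$

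It ends with a *restart*, which sweeps the scratch and $p$ to $X_1$. Tarfire begins at $X_1$.

Divide the game into *attempts*. The first begins at the start of play, and a new one begins whenever the restart reveals Tarfire. Within an attempt, call Tarfire *live* until it is first revealed. If a clearing sweep reveals it, it stays at $p$ until the next restart. Thus the game can end only while Tarfire is live.

Fix a pure strategy for Alice and the history before an attempt. While Tarfire is live she sees only Wastes, so her choices follow one fixed sequence. Define the content of a register to be the probability that Tarfire is live and at that place. Mixing averages these contents, and a sweep sets the swept contents to zero without changing the others. Lemma 8 therefore applies.

The bank $X$ starts at $\mathbf e_1$. If Alice declines the option for $\sigma$, it is multiplied by a positive scalar. If she accepts, it is multiplied by a positive multiple of $M_\sigma$. The tests then end the game in Alice's and Bob's favour with probabilities equal to the contents of $X_{11}$ and $X_{12}$, and set those contents to zero.

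**Alice cannot exceed $\alpha$.** By (2), the tested contents are zero until she first accepts $\diamond$. After that step's tests, all of $X$ is zero for the rest of the attempt. So the probabilities $p_A,p_B$ that Alice and Bob win during the attempt either both vanish or satisfy $p_B>0$ and $p_A/p_B\le\rho$. In both cases

$$p_A\le\alpha\,(p_A+p_B).$$

Averaging over histories and summing over attempts bounds her winning probability by $\alpha$. Conditioning on her random choices extends the bound to randomised strategies.

**Alice can approach $\alpha$.** Fix $w\in\Sigma^*$ and $k\ge1$. In every attempt, let her accept the letters of $\#(w\#)^k\diamond$ in order and decline everything else. By (2), the ratio $p_A/p_B$ is

$$r_k=\frac{\lambda(w)}{\Delta(w)}\left(1-\Bigl(\frac{Z}{Z+\Delta(w)}\Bigr)^{k}\right).$$

Each attempt lasts a bounded time: once $X$ is zero, clearing $Y$ and the scratch leaves no live probability. Each attempt also ends the game with the same positive probability. Hence she wins with probability $r_k/(1+r_k)$. By (1), the supremum over $w$ and $k$ is $\alpha$. This proves Theorem 1. ∎

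### F. Forcing an Infinite Computation

For Theorem 3 we use two results of Kleene [14, Ch. 16]. For every $\Sigma^1_1$ set $S\subseteq\mathbb N$ there are uniformly computable trees $T_n\subseteq\mathbb N^{<\omega}$ such that $n\in S$ if and only if $T_n$ has an infinite path. There is also a computable tree that has an infinite path but no hyperarithmetic one.

Given a computable tree $T$, take a counter machine that starts at the root and repeatedly guesses a child of its current node. If the child is not in $T$, it gets stuck. Otherwise it moves to the child and executes a designated instruction. Call the rules of that instruction *marked*.

Call a word over $\Sigma$ *good* if it has infinitely many marked letters and $E=0$ on every prefix. A good word exists if and only if $T$ has an infinite path, and every good word computes such a path.

**Signed registers.** This program uses no sweeps. The only cards revealed are those tested, so Alice sees only Wastes while the game continues. A pure strategy is therefore a fixed infinite sequence of choices.

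For such a sequence, let $\mu(i)$ be the probability that the game is still running and Tarfire is at place $i$. A register $J$ now consists of two places, $J^+$ and $J^-$, and its content is $\mu(J^+)-\mu(J^-)$. The operations of Lemma 8 are implemented as follows.

- To average four registers, mix their four positive places and then their four negative places.
- To clear two registers, mix their four places. Two such mixes clear the scratch, and three clear a bank of six.
- To negate a register, exchange its two places.

We use $X_1,\dots,X_5$, $Y_1,\dots,Y_6$, three scratch registers, and one further register $O$ that Compute leaves alone. These fifteen registers fill the thirty places. Tarfire starts at $X_1^+$, so $X$ holds $z(\emptyset)=(1,0,0,0,0)$.

**The program.** For $\sigma\in\Sigma$, let $\widehat N_\sigma$ be $N_\sigma$ with a sixth row added. For a marked letter, this row computes $-E$ after the letter, which Lemma 5 allows. For other letters it is zero.

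For each $\sigma$ in turn, the program performs $\mathrm{Compute}(\widehat N_\sigma)$ followed by an option.

- If $\sigma$ is unmarked, the option is a cycle on the twenty places of $X_1,\dots,X_5,Y_1,\dots,Y_5$ that sends each $Y_i^\pm$ to $X_i^\pm$.
- If $\sigma$ is marked, the cycle also includes the places of $Y_6$ and $O$, and sends $Y_6^\pm$ to $O^\pm$. It is followed by $\mathrm{Test}_A(O^+)$ and $\mathrm{Test}_B(O^-)$.

Such cycles exist because the prescribed moves form disjoint pairs, which can be chained in any order.

**Lemma 9.** *Every pure strategy wins with probability at most $1/2$, with equality exactly when its accepted letters form a good word.*

*Proof.* By Lemma 8, after Alice has accepted the word $w$, the bank $X$ holds a positive multiple of $z(w)$. Both places of $O$ have probability zero except between an accepted marked option and its tests. So the game can end only at those tests.

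Let $E_k$ be the value of $E$ after the $k$th accepted marked letter. At its tests $O$ holds $-c_kE_k$ for some $c_k>0$. This content is the probability that Alice wins there minus the probability that Bob does. Hence

$$\Pr(\text{Alice wins})=\tfrac12\Pr(\text{the game ends})-\tfrac12\sum_k c_kE_k. \tag{3}$$

We claim that, conditional on the game reaching an accepted marked option, its tests end the game with probability between $\delta=\frac14(\frac34)^{10}$ and $\frac14$. This is the conditional probability that Tarfire lies in $Y_6$ after the final pass of Compute.

The last averaging spreads Tarfire evenly among $Y_6$ and the three scratch registers if it is in any of them. This gives the upper bound.

For the lower bound, recall that Tarfire is not in $O$, and that clearing the scratch keeps it inside the scratch. If it starts the pass in $Y_6$, it stays there until the last averaging. Otherwise it starts in the scratch or in one of the ten registers quartered earlier. Each of those ten averagings that involves Tarfire leaves it in the scratch with probability $3/4$. So it takes part in the last averaging with probability at least $(3/4)^{10}$, and the claim follows.

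Consequently, the game ends with probability one exactly when Alice accepts infinitely many marked letters. By (3), her winning probability is at most $1/2$, with equality exactly when there are infinitely many such letters and every $E_k$ is zero. Since $E$ never decreases, this says that the word is good. ∎

A randomised strategy induces a probability distribution on sequences of choices, independent of the shuffles. By Lemma 9, it wins with probability at least $1/2$ exactly when almost every sequence spells a good word. Alice can spell any word, so she has such a strategy if and only if $T$ has an infinite path. With Proposition 4, this proves $\Sigma^1_1$-completeness.

Now let $T$ have an infinite path but no hyperarithmetic one. The position has value $1/2$, and the value is attained. Given any optimal strategy as an oracle, we can enumerate the finite sequences of choices to which it gives positive probability.

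Each such sequence is an initial part of one that spells a good word, and each has an extension of positive probability with a further marked letter. Searching repeatedly for these extensions computes a good word, and hence a path through $T$. The strategy therefore cannot be hyperarithmetic. This proves Theorem 3. ∎

## V. Discussion

### A. Consequences for Computational Theories of Games

Bounding the state of *Magic* does not make its winning chances computable. The unbounded object in our positions is Alice's knowledge of the past, which no limit on tokens or counters addresses. Hearn and Demaine's undecidable team games [8] likewise place their memory in the players' histories. Here the same effect arises in a real two-player game with a single decision-maker.

The construction of [4] uses no decisions and no hidden information. Neither feature can be kept under our bound. A bounded position with all moves forced is a finite Markov chain. One with perfect information is a finite turn-based stochastic game, whose value is rational and computable [5].

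It also matters that we ask about probabilities. Whether a player can force a win against every possible outcome is decidable for finite two-player games, even with private information [13]. Our theorems do not address Hearn and Demaine's question about forced wins in real team games with bounded state.

Our library has thirty cards, and we have not shown that this many are needed.

**Open Problem.** What is the smallest number of hidden cards for which a bounded position of *Magic* can have an uncomputable value?

### B. Real-world Playability and Legality

Table III gives a Legacy deck with which Bob can build the position for any program. Alice may use any deck, provided that she takes no optional action before her first turn.

**Table III. Bob's deck**

| Purpose | Cards | Count |
|---|---|---|
| Memory | 29 Wastes, Tarfire | 30 |
| Board | One of each card in Table I | 12 |
| Instructions | Elvish Visionary, Chittering Rats, Nessian Game Warden, Militia Bugler, Goblin Ringleader, Singe-Mind Ogre | 6 |
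| Mana and drawing | 3 Lotus Petal, Grim Monolith, Power Artifact, Staff of Domination, Reito Lantern | 7 |
| Editing | Mythos of Illuna, Donate, Glamerdye, Prismatic Lace, Scar | 5 |

Bob plays first, with Tropical Island, three **Lotus Petals**, **Grim Monolith**, **Power Artifact** and **Staff of Domination** in hand. The land and the Petals pay for the Monolith and Power Artifact, which give unlimited colourless mana. The Staff draws his deck.

**Reito Lantern** puts a card from a graveyard on the bottom of its owner's library. With the Staff, it lets Bob reuse any spell, and reusing a Petal gives unlimited coloured mana. He then does the following in the same main phase, making mana in advance and keeping a card in his library whenever a Visionary enters.

1. He repeatedly casts Chittering Rats and kills it with **Scar**, which places a −1/−1 counter, until Alice's hand is empty. He also casts and kills any instruction creature that the program does not use. He aims every Ogre in the set-up at Alice, which is now harmless.
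2. He casts the nonland cards of Table I and makes the required copies with **Mythos of Illuna**, spending only blue and colourless mana on it. **Prismatic Lace** makes the Banshee and both Ratadrabiks blue. **Glamerdye** changes the Banshee's "nonblack" to "nonblue". **Donate** gives Alice her permanents, except for Ward of Bones and Ivory Mask.
3. He casts each required instruction creature and kills it with Scar. Ratadrabik creates the first token, and Mythos of Illuna supplies the others. He sets their toughnesses with Scar and donates those that belong to Alice.
4. He casts Tarfire at himself nine times, going from 20 life to 2. He donates Ward of Bones and then Ivory Mask.
5. He discards the Wastes using Glamerdye's retrace ability, targeting the Staff, whose text has no colour words. With his library empty, he uses the Lantern to put Tarfire and the Wastes into it in the required order, in full view of Alice.

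The remaining spells, instruction cards and Petals end in his graveyard. He leaves the Monolith and the land tapped and passes the turn with an empty hand.

The programs are far too long for tournament play, and tournament policy on slow play and repeated states would stop them. Our results concern the game without those limits.

## VI. Conclusion

We have determined the possible values of bounded *Magic* positions and the complexity of attaining a winning probability of one half, when play has no time or repetition limit. The values are exactly the left-c.e. reals in $[0,1]$, and the attainment problem is $\Sigma^1_1$-complete. Both lower bounds need only a fixed cycle of tokens and one unseen card in a library of thirty.
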